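# Adaptive Adversaries Can Hide the Features of a Low-Rank MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the regret can be in low-rank MDPs with bandit feedback and adversarial losses that are linear in an unknown feature map. Liu, Mhammedi, Wei and Zimmert (2024) allow an unknown loss feature against an oblivious adversary, and assume a known one against an adaptive adversary. We show that combining an unknown feature with adaptivity has a polynomial cost.

First, we prove an $\Omega(d\sqrt{AT})$ lower bound, where $d$ is the rank, $A$ the number of actions and $T$ the number of episodes. It holds with known transitions and only $dA$ candidate features, and improves the known $\Omega(\sqrt{dAT})$ bound by a factor $\sqrt d$. We match it up to logarithms and powers of the horizon.

Next, we determine how regret grows with adaptivity on a two-layer instance with $n$ actions and $n$ candidate features of dimension $n+2$. If the adversary chooses its losses in $r$ equal batches, the minimax regret is $\widetilde\Theta(\sqrt{nT}\min\{r,n^2\}^{1/4})$. It thus rises from $\sqrt{nT}$ for an oblivious adversary to $n\sqrt T$ for an adaptive one. With a known feature it is $\widetilde O(\sqrt{nT})$ for both. Our fully adaptive adversary makes the learner's observations exactly independent of the true feature.

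## 1 Introduction

We study online learning in low-rank Markov decision processes (MDPs), whose transitions factor as $\phi^\star(x,a)^\top\mu^\star(x')$. The learner is told only that $\phi^\star$ lies in a class $\Phi$, so it must learn a representation while it acts.

Liu et al. (2024) introduced the version with adversarial losses and bandit feedback. They showed that the losses need some structure, and obtained sublinear regret for linear losses. Their results have an asymmetry: the three bandit algorithms for oblivious adversaries work with an *unknown* loss feature, while the algorithm for adaptive adversaries is *given* the loss feature. The dependence on $T$ has since been improved to $\sqrt T$ in the model-based setting (Liu et al., 2025a). This leaves two questions. How far can the dependence on $d$ and $A$ be improved? And does the asymmetry reflect a real difficulty?

We answer the first question for adaptive adversaries, and the second in the affirmative. Against an oblivious adversary, a learner can *test* whether a candidate feature carries any signal, which can be much cheaper than estimating that signal. An adaptive adversary can defeat every such test. It subtracts from its signal the part that could be predicted from the learner's observations. The learner must then pay for estimating the signal under every candidate.

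**Table 1.** Regret with bandit feedback and linear losses. Powers of the horizon $H$ and logarithms, including those of the sizes of the function classes, are omitted.

| Instances | Adversary | Loss feature | Regret | Source |
|---|---|---|---|---|
| All | Oblivious | Unknown | $\mathrm{poly}(d,A)\,T^{2/3}$ | Liu et al. (2024) |
| All | Adaptive | Known | $\mathrm{poly}(d,A)\,T^{4/5}$, oracle-efficient | Liu et al. (2024) |
| All | Adaptive | Unknown | $\mathrm{poly}(d,A)\sqrt T$ | Liu et al. (2025a) |
| Worst case | Fixed loss | Loss revealed | $\Omega(\sqrt{dAT})$ | Zhao et al. (2024) |
| Worst case | Adaptive | Unknown | $\Theta(d\sqrt{AT})$ | **Theorems 3.3, 4.2** |
| Grid | Adaptive | Known | $O(\sqrt{nT})$ | **Theorem 4.3** |
| Grid | $r$ batches | Unknown | $\Theta(\sqrt{nT}\min\{r,n^2\}^{1/4})$ | **Theorems 3.4, 4.3** |

Table 1 summarizes our results, which we now describe. Appendix A discusses earlier work and the ideas we borrow.

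- **An $\Omega(d\sqrt{AT})$ lower bound (Theorem 3.3).** It holds for every $A\ge2$, with known transitions, and for pseudo-regret. It therefore applies to model-based and model-free algorithms, however much computation they use.

- **A matching upper bound (Theorem 4.2).** An inefficient model-based algorithm has regret $\widetilde O(\mathrm{poly}(H)\,d\sqrt{AT})$ with high probability. It needs to know neither the transitions nor the loss feature.

- **A fourth-root law for adaptivity (Theorems 3.4 and 4.3).** On an instance that we call the grid, the minimax regret grows as $r^{1/4}$ until $r=n^2$. For $T=n^3$ it is $\widetilde\Theta(T^{2/3})$ against oblivious adversaries and $\widetilde\Theta(T^{5/6})$ against adaptive ones.

## 2 Preliminaries

We use the model of Liu et al. (2024). The MDP has $H$ layers, a countable state space, $A$ actions, a fixed initial state $x_1$ and transitions $P^\star$. In episode $t$ the adversary chooses losses $\ell^t_h(x,a)\in[0,1]$ and the learner chooses a Markov policy $\pi^t$. The learner observes its trajectory and the losses along it.

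We write $z=(x,a)$ for a state-action pair and $d_h^{P,\pi}(z)$ for its probability in layer $h$ under transitions $P$ and policy $\pi$. Let $d^\pi_h=d_h^{P^\star,\pi}$ and $V^\pi(\ell)=\sum_h\langle d_h^\pi,\ell_h\rangle$. The pseudo-regret and the standard regret are

$$
\mathrm{Reg}_T=\max_\pi\mathbb E\sum_{t=1}^T\big(V^{\pi^t}(\ell^t)-V^\pi(\ell^t)\big),\qquad
\overline{\mathrm{Reg}}_T=\max_\pi\sum_{t=1}^T\big(V^{\pi^t}(\ell^t)-V^\pi(\ell^t)\big).
$$

We prove lower bounds on the first and upper bounds on the second. Since $\mathrm{Reg}_T\le\mathbb E\,\overline{\mathrm{Reg}}_T$, our rates hold for both.

**Assumption 2.1 (Low-rank MDP).** We have $P_h^\star(x'\mid z)=\phi_h^\star(z)^\top\mu^\star_{h+1}(x')$ for maps into $\mathbb R^d$. They satisfy $\|\phi^\star_h(z)\|\le1$, and $\|\sum_xg(x)\mu_h^\star(x)\|\le\sqrt d$ for every $[0,1]$-valued $g$.

**Assumption 2.2 (Linear losses).** We have $\ell_h^t(z)=\phi_h^\star(z)^\top g_h^t$ with $\|g_h^t\|\le1$.

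**Function approximation.** The learner is given finite classes $\Phi\ni\phi^\star$ and $\Upsilon\ni\mu^\star$. In our hard instances $\Upsilon=\{\mu^\star\}$ and every $\phi\in\Phi$ induces the same transitions. We then say that the transitions are *known*.

**Adaptivity.** For $r\in[T]$, cut the episodes into consecutive batches of length $\tau=\lceil T/r\rceil$, the last possibly shorter. There are at most $r$ batches. An *$r$-batch adversary* chooses all the losses of a batch from its private randomness and the trajectories of earlier batches. The cases $r=1$ and $r=T$ are the oblivious and adaptive adversaries of Liu et al. (2024).

## 3 Lower Bounds for Unknown Loss Features

### 3.1 Cell Instances

Our instances arrange the state-action pairs of the last layer in a table with $K$ rows and $k$ columns. Under candidate feature $\kappa$, each cell of row $\kappa$ has its own loss parameter, and all other cells share one.

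**Definition 3.1 (Cell instance).** A $(K,k)$-cell instance is a low-rank MDP with known transitions and the following structure. Each last-layer state has a sign $s(x)\in\{\pm1\}$, and each last-layer pair has a cell $(i,j)\in[K]\times[k]$. The class is $\Phi=\{\phi^\kappa:\kappa\in[K]\}$. Its members agree before the last layer, where

$$
\phi^\kappa_H(x,a)=\frac{e_\bullet+s(x)e_J}{\sqrt2},\qquad J=\begin{cases}j&\text{if }i=\kappa,\\0&\text{otherwise.}\end{cases}
$$

Here $e_\bullet,e_0,\dots,e_k$ is the standard basis of $\mathbb R^{k+2}$. With $\psi^\pi_{ij}=\mathbb E^\pi[s(x_H)\,\mathbb I\{\text{cell}=(i,j)\}]$, we require:

- **(C1)** Under every policy, $\mathbb E^\pi s(x_H)=0$ and every cell has probability at most $1/k$.
- **(C2)** For some $\alpha\ge1/4$, every $\kappa\in[K]$ and $\sigma\in\{\pm1\}^k$ admit a policy $\pi^{\kappa,\sigma}$ with $\psi^{\pi^{\kappa,\sigma}}_{\kappa j}=-\alpha\sigma_j/k$ for all $j$.

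If $\phi^\star=\phi^\kappa$ and $g_H=\sqrt2\,(b,c_0,\dots,c_k)$, the last-layer loss is $b+s(x)c_J$. By (C1), its expectation under $\pi$ is

$$
b+\sum_{j=1}^k\gamma_j\psi^\pi_{\kappa j},\qquad\text{where }\gamma_j=c_j-c_0.\tag{1}
$$

**The grid.** Let $K=k=A=n$, $H=2$ and $d=n+2$. There are $4n$ second-layer states, $(\text{row }i,s)$ and $(\text{column }j,s)$. One is drawn uniformly, whatever the first action: take $\phi_1=e_\bullet$ and $\mu_2^\star=e_\bullet/(4n)$. The second action picks a cell in the given line. That is, action $a$ has cell $(i,a)$ in row $i$ and cell $(a,j)$ in column $j$.

Each line appears with probability $1/(2n)$, which gives (C1). For (C2), play $\kappa$ at $(\text{column }j,s)$ exactly when $s=-\sigma_j$, and play action $1$ in all row states. This gives $\alpha=1/4$.

**The tree.** Let $K=dA$, $k=d-2$ and $H=H_0:=\lceil\log_Ad\rceil+1$. The first $H_0-1$ actions spell the base-$A$ digits of a leaf $v\in\{0,\dots,d-1\}$. The state records the digits so far, and a digit that leads to no leaf is replaced by $0$. Leaf $v$ leads to a uniformly random state $(v,j,s)$ with $j\in[k]$ and $s=\pm1$. Action $a$ there has row $(v,a)$ and column $j$.

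Each layer has at most $d$ prefixes. Let $\phi_h(x,a)$ be the indicator vector of the prefix produced by $(x,a)$. Let $\mu^\star_{h+1}(x')$ list the probabilities of $x'$ given each prefix. Then Assumption 2.1 and (C1) hold. For (C2) with $\kappa=(v,a)$, go to leaf $v$ and play $a$ exactly when $s=-\sigma_j$. This gives $\alpha=1/2$.

### 3.2 An Adversary That Hides the Feature

A standard adversary would draw hidden signs $\sigma$ and give $\gamma_j$ mean $\varepsilon\sigma_j$. Two observations of the same cell in row $\kappa$ would then be positively correlated. This reveals $\kappa$ long before the learner can estimate $\sigma$.

Algorithm 1 instead uses mean $\varepsilon(\sigma_j-m_{\kappa j})$, where $m_{\kappa j}$ is the posterior mean of $\sigma_j$ given $\kappa$ and the learner's observations. Given those observations, this signal has mean zero, so row $\kappa$ looks like every other row. Yet the fixed policy $\pi^{\kappa,\sigma}$ gains an amount proportional to

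$$
\frac\varepsilon k\sum_j\mathbb E[\sigma_j(\sigma_j-m_{\kappa j})]=\frac\varepsilon k\sum_j\mathbb E[1-m_{\kappa j}^2]
$$

in each episode. The gain lasts until most cells of row $\kappa$ have been observed about $\varepsilon^{-2}$ times. A learner that cannot locate the row needs about $kK\varepsilon^{-2}$ episodes to do so.

Losses are exactly linear and $\|g^t_H\|\le1$, so the adversary cannot give each cell independent noise of constant size. We use one common noise variable with the smooth density

$$
f(b)=8\sin^2\!\big(4\pi(b-\tfrac18)\big)\,\mathbb I\{\tfrac18\le b\le\tfrac38\}.
$$

Set $\Delta=1/(8\sqrt k)$ and, with $0/0=0$,

$$
f_0(y)=\frac{f(y-\Delta)+f(y+\Delta)}2,\qquad W(y)=\frac{f(y-\Delta)-f(y+\Delta)}{2f_0(y)}\in[-1,1].
$$

> **Algorithm 1: Hiding adversary with $r$ batches**
>
> 1. Set $\theta=\frac1{40}\sqrt{k/T}\,(kK\min\{r,kK\})^{1/4}$, and $m_{ij}=0$ for all cells.
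> 2. Draw $\kappa\in[K]$ and $\sigma\in\{\pm1\}^k$ uniformly, and let $\phi^\star=\phi^\kappa$.
> 3. For $t=1,\dots,T$:
>    - If $t$ starts a batch, set $\bar m\leftarrow m$.
>    - Independently draw $b\sim f$, a fair sign $\xi_0$, and signs $\xi_j$ with means $\theta(\sigma_j-\bar m_{\kappa j})$ for $j\in[k]$.
>    - Set $g_H^t=\sqrt2\,(b,\Delta\xi_0,\dots,\Delta\xi_k)$, and $g^t_h=0$ for $h<H$.
>    - Let $(i,j)$, $s$ and $y$ be the learner's cell, sign and last-layer loss. With $Z=sW(y)$, update
> $$m_{ij}\leftarrow m_{ij}+\frac{\theta Z(1-m_{ij}^2)}{1+\theta Z(m_{ij}-\bar m_{ij})}.\tag{2}$$

The losses depend on the history only through $\bar m$, so this is an $r$-batch adversary. It maintains $m_{ij}$ for $i\ne\kappa$ only to simplify the analysis.

**Proposition 3.2.** Consider a $(K,k)$-cell instance with $K\ge16$ and $T\ge k^2K$. The losses of Algorithm 1 lie in $[0,1]$ and satisfy Assumption 2.2. For every learner,

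$$
\mathbb E\sum_{t=1}^T\big(V^{\pi^t}(\ell^t)-V^{\pi^{\kappa,\sigma}}(\ell^t)\big)\ge2^{-13}\big(kK\min\{r,kK\}\big)^{1/4}\sqrt T .
$$

If $r=T$, the learner's entire transcript is independent of $\kappa$.

Applying this to the tree and the grid gives our lower bounds. The proofs are in Appendix B.

**Theorem 3.3.** Let $d\ge8$, $A\ge2$, $H\ge H_0$ and $T\ge d^3A$. There are an MDP satisfying Assumption 2.1 with known transitions, and a class of size $|\Phi|=(dA)^{\lfloor H/H_0\rfloor}$, with the following property. For every learner and every $r\in[T]$, some $\phi^\star\in\Phi$ and some deterministic $r$-batch adversary satisfying Assumption 2.2 force

$$
\mathrm{Reg}_T\ge2^{-14}\,\lfloor H/H_0\rfloor\,\big(d^2A\min\{r,d^2A\}\big)^{1/4}\sqrt T.
$$

In particular, an adaptive adversary forces $\mathrm{Reg}_T=\Omega(\lfloor H/H_0\rfloor\,d\sqrt{AT})$.

When $A\ge d$, two layers and $dA$ candidate features already give $\Omega(d\sqrt{AT})$.

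**Theorem 3.4.** Consider the grid with $n\ge16$ and $T\ge n^3$. For every learner and every $r\in[T]$, some $\phi^\star\in\Phi$ and some deterministic $r$-batch adversary satisfying Assumption 2.2 force

$$
\mathrm{Reg}_T\ge2^{-13}\sqrt{nT}\,\min\{r,n^2\}^{1/4}.
$$

## 4 Matching Upper Bounds

### 4.1 A Model-Based, Inefficient Algorithm (Adaptive Adversary)

Liu et al. (2025a) obtain $\sqrt T$ pseudo-regret by learning over pairs of a transition model and a policy. We give an explicit algorithm over the same pairs, in order to track $d$ and $A$ and to bound the standard regret.

Algorithm 2 multiplies the weight of each pair by two factors. One is the square root of the model's likelihood. The other uses a loss estimate computed as if the model were true. When a wrong model biases this estimate, the likelihood factor pays for the bias.

> **Algorithm 2: Multiplicative weights over models and policies**
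>
> **Input:** a finite set $\mathcal P$ of transition models, a finite policy class $\Pi$, and $\eta>0$.
>
> Let $w^1$ be uniform on $\mathcal P\times\Pi$. For $t=1,\dots,T$:
>
> 1. Draw $\pi^t$ from the marginal $p^t$ of $w^t$ on $\Pi$. Observe $z_h=(x_h,a_h)$ and $y_h=\ell_h^t(z_h)$ for all $h$.
> 2. For each $(P,\pi)$, let $q_h^P=\sum_{\pi'}p^t(\pi')d_h^{P,\pi'}$ and, with $0/0=0$,
> $$u_h^{P,\pi}(z)=\frac{\eta d_h^{P,\pi}(z)}{q_h^P(z)+\eta d_h^{P,\pi}(z)},\qquad F^t(P,\pi)=\frac1H\sum_hu_h^{P,\pi}(z_h)\,y_h.$$
> 3. Set $w^{t+1}(P,\pi)\propto w^t(P,\pi)\,\big(1-F^t(P,\pi)\big)\prod_{h<H}P_h(x_{h+1}\mid z_h)^{1/2}$.

**Proposition 4.1.** Suppose that $P^\star\in\mathcal P$ and that $\sum_z\max_{\pi\in\Pi}d_h^\pi(z)\le C$ for all $h$. Let $\iota=\log(3|\mathcal P||\Pi|/\delta)$ and $\eta=\sqrt{\iota/(H^2CT)}$. Against any adaptive adversary, with probability at least $1-\delta$,

$$
\max_{\pi\in\Pi}\sum_{t=1}^T\big(V^{\pi^t}(\ell^t)-V^\pi(\ell^t)\big)\le204H^2\sqrt{CT\iota}.
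$$

In a low-rank MDP we may take $C=dA$. With linear losses, a net of greedy linear policies can serve as $\Pi$. Appendix C proves the proposition and the following consequence.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, Algorithm 2 with inputs built from $\Phi$ and $\Upsilon$ satisfies

$$
\overline{\mathrm{Reg}}_T=O\Big(H^2\sqrt{dAT\,\big(dH\log(dHT)+\log(|\Phi||\Upsilon|/\delta)\big)}\Big)
$$

with probability at least $1-\delta$, against any adaptive adversary.

One factor of $d$ under the root pays for exploration, and the other for the unknown loss vector. Theorem 3.3 shows that they must multiply.

### 4.2 Testing for the Feature on the Grid ($r$-Batch Adversary)

We read row indices modulo $n$. Let $\Pi_\kappa$ consist of the deterministic policies that play $\kappa$ or $\kappa+1$ in each column state, any action in the two states of row $\kappa$, and action $1$ elsewhere. Once $\kappa$ is narrowed to two candidates, Algorithm 2 on the corresponding classes has regret $\widetilde O(\sqrt{nT})$. The task is to narrow it down before any policy has gained much.

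Algorithm 3 does so by comparing neighboring rows. In each batch it orders the columns at random and favors the first few. The adversary can learn this order only after committing to the losses of the batch. One test detects a large signal in a few columns. A second test accumulates weak evidence across batches.

> **Algorithm 3: Test, then learn (for $r\le n^2$)**
>
> Set $\iota=4\log T$, $h_n=\sum_{l=1}^n1/l$, $M=nh_n$, $\beta=3\iota\sqrt{1+\tau/M}$, and $U_i=0$ for $i\in[n]$. For each batch $B$:
>
> 1. Put the columns in a uniformly random order. Set $S_{il}=0$ for $i,l\in[n]$.
> 2. In each episode of $B$:
>    - Draw a position $l$ with probability $1/(lh_n)$. Let $j$ be the column in that position, and play action $j$ in every state.
>    - Given the sign $s$ and the last-layer loss $y$, draw $Y\in\{\pm1\}$ with mean $sy$.
>    - For each $i$, add $Y\big(\mathbb I\{x_2=(\text{row }i,s)\}-\mathbb I\{x_2=(\text{row }i+1,s)\}\big)$ to $S_{il}$. Raise *alarm $i$* if $|S_{il}|>\beta$.
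> 3. At the end of $B$, add $\min\{S_{i1}^2,16\beta^2\}-|B|/M$ to each $U_i$. Raise *alarm $i$* if $U_i>12\beta^2\sqrt{r\iota}$.
>
> At the first alarm, say $i$, switch permanently to Algorithm 2 with $\mathcal P=\{P^\star\}$ and $\Pi=\Pi_i\cup\Pi_{i+1}$.

**Theorem 4.3.** Consider the grid with $n\ge16$ and $T\ge n^3$, under Assumption 2.2.

1. For each $r\in[T]$, some learner that knows $r$ but not $\phi^\star$ has
$$\mathbb E\,\overline{\mathrm{Reg}}_T=O\big(\sqrt{nT}\min\{r,n^2\}^{1/4}\log^3T\big)$$
against every $r$-batch adversary.
2. Some learner that knows $\phi^\star$ has $\mathbb E\,\overline{\mathrm{Reg}}_T=O(\sqrt{(n+\log T)T})$ against every adaptive adversary.

The proof is in Appendix D. Part 1 matches Theorem 3.4 for every $r$, up to the logarithmic factor.

## 5 Conclusion

With an unknown loss feature and an adaptive adversary, the minimax regret of model-based low-rank MDPs is $d\sqrt{AT}$, up to logarithms and powers of $H$. On the grid, either difficulty alone permits regret $\widetilde O(\sqrt{nT})$, while the two together force $\Omega(n\sqrt T)$.

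Our separation between oblivious and adaptive adversaries concerns a specific instance. We do not determine the worst-case oblivious regret over all feature classes, nor the optimal power of $H$. We also leave open whether one learner can attain the rate of Theorem 4.3 without knowing $r$.

## References

- Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Agarwal, A. and Zhang, T. (2022). Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*.
- Bacchiocchi, F., Cesari, T., and Colomboni, R. (2026). An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
- Cheng, Y., Huang, R., Yang, J., and Liang, Y. (2023). Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. arXiv:2303.10859.
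- Filmus, Y., Hanneke, S., Mehalel, I., and Moran, S. (2024). Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453.
- Foster, D., Krishnamurthy, A., and Luo, H. (2019). Model selection for contextual bandits. *NeurIPS*.
- Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.
- Huang, R. and Cheng, J. (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kyle, A. (1985). Continuous auctions and insider trading. *Econometrica*, 53(6).
- Liu, H., Mhammedi, Z., Wei, C.-Y., and Zimmert, J. (2024). Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739.
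- Liu, H., Wei, C.-Y., and Zimmert, J. (2025a). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
- Liu, H., Wei, C.-Y., and Zimmert, J. (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- Liu, H., Wei, C.-Y., and Zhou, H. (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- Marinov, T. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
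- Zhao, C., Yang, R., Wang, B., Zhang, X., and Li, S. (2024). Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. arXiv:2311.07876.

## A Related Work

**Lower bounds for low-rank MDPs.** Agarwal et al. (2020) showed that low rank without a function class does not remove the dependence on the number of states. Cheng et al. (2023) and Zhao et al. (2024) showed that the sample complexity must scale with $dA$. Huang and Cheng (2026) proved PAC lower bounds of order $\mathrm{poly}(H)\,dA\log|\Theta|/\epsilon^2$ for a class $\Theta$ of kernels, and matched them for known rewards. These bounds come from uncertainty about transitions, and are nearly linear in $d$ for classes of polynomial size. Ours corresponds to $d^2A/\epsilon^2$ and has known transitions.

**Learning with adversarial losses.** The closest upper bounds are those of Liu et al. (2024, 2025a) in Table 1. Liu et al. (2025b) give model-free guarantees for more general transitions, assuming known reward features. Liu et al. (2026) obtain $\sqrt T$ regret efficiently in linear MDPs, where the features are known.

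**The power of adaptivity.** Filmus et al. (2024) separate adaptive from oblivious mistake bounds for pattern classes with bandit feedback, by a factor of the number of labels. Marinov and Zimmert (2021) use an adaptive adversary to rule out optimal adaptation to an unknown number of switches. Bacchiocchi et al. (2026) use one to gain a logarithmic term in a high-probability lower bound. Jin (2026) studies adaptively chosen action sets under a fixed linear reward. Maiti et al. (2026) show that adaptivity of the *learner* helps polynomially on a union of blocks of coordinates.

**Borrowed ideas.** Acting on the difference between a hidden value and its posterior mean is how the insider of Kyle (1985) makes the order flow look like noise. The gap between testing and estimation is classical (Ingster and Suslina, 2003), and Foster et al. (2019) exploit it for model selection. The sampling scheme of Algorithm 3 is a form of Levin's work investment strategy (see Goldreich, 2017). Algorithm 2 combines implicit exploration (Neu, 2015), tempered likelihoods (Agarwal and Zhang, 2022) and coverability (Xie et al., 2023).

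## B Proofs of Theorems 3.3 and 3.4 (Lower Bounds)

We first prove Proposition 3.2. Let $\rho=\min\{r,kK\}$ and $\zeta_{ij}=m_{ij}-\bar m_{ij}$, and set

$$
\lambda=\frac{10\theta^2}k=\frac{\sqrt{\rho kK}}{160T}.
$$

A superscript $t$ on $m$, $\bar m$ or $\zeta$ denotes its value when the losses of episode $t$ are drawn. We write $(i_t,j_t)$ for the cell visited in that episode. The transcript includes the learner's random seed.

Since $T\ge k^2K$, we have $\theta\le1/4$. Update (2) can be rewritten as

$$
m_{ij}\leftarrow\frac{\mathbb E[\varsigma(1+\theta Z(\varsigma-\bar m_{ij}))]}{\mathbb E[1+\theta Z(\varsigma-\bar m_{ij})]},\tag{3}
$$

where the expectations are over a sign $\varsigma$ with mean $m_{ij}$. The weights in (3) are positive, so by induction $|m_{ij}|\le1$ on every transcript. Hence the signs $\xi_j$ are well defined and $|\theta Z\zeta_{ij}|\le1/2$. The losses $b\pm\Delta$ lie in $[0,1/2]$, and

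$$
\|g_H^t\|^2\le2\Big(\frac9{64}+\frac{k+1}{64k}\Big)<1.
$$

### B.1 The Law of the Observations

**Lemma B.1.** If $y\sim f_0$, then $W(y)$ has a symmetric law and $\mathbb EW(y)^2\le10/k$.

*Proof.* Reflection about $1/4$ preserves $f_0$ and negates $W$. Write $f_\pm=f(\cdot\pm\Delta)$. The function $\sqrt f$ is absolutely continuous, and its derivative has $L^2$ norm $4\pi$. Therefore

$$
\mathbb EW^2=\int\frac{(f_--f_+)^2}{2(f_-+f_+)}\le\int\big(\sqrt{f_-}-\sqrt{f_+}\big)^2\le(2\Delta\cdot4\pi)^2=\frac{\pi^2}k.\qquad\square
$$

Let $\mathbb P_\kappa$ be the law of the game given $\kappa$, with $\sigma$ uniform. Let $\mathbb P_0$ be the law of the transcript when each last-layer loss is replaced by an independent draw from $f_0$. Through (2), the arrays $m$, $\bar m$ and $\zeta$ are the same functions of the transcript under all these laws.

**Lemma B.2.** Under $\mathbb P_\kappa$, the posterior mean of $\sigma_j$ before episode $t$ is $m^t_{\kappa j}$. Given the earlier transcript and the current trajectory, the observed loss has density

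$$
f_0(y)\big(1+\theta\,sW(y)\,\zeta^t_{i_tj_t}\,\mathbb I\{i_t=\kappa\}\big).\tag{4}
$$

*Proof.* If $Y$ is a sign independent of $b$, then $b+\Delta Y$ has density $f_0\cdot(1+W\,\mathbb EY)$. Condition also on $\sigma$. The density of the loss is then $f_0$ if $i_t\ne\kappa$. Otherwise it is $f_0\cdot(1+\theta sW(\sigma_{j_t}-\bar m^t_{\kappa j_t}))$.

Given the past, the trajectory is independent of $\sigma$. Each likelihood factor therefore involves at most one coordinate of $\sigma$, and the posterior remains a product. Bayes' rule for that coordinate is (3). Averaging the density over the posterior gives (4). $\square$

If $r=T$, then $\zeta^t=0$ for all $t$. The transcript then has law $\mathbb P_0$ for every $\kappa$, which proves the last claim of Proposition 3.2.

### B.2 Bounding the Information

**Lemma B.3.** For every $t$,

$$
\mathbb E_0\sum_{i,j}(\zeta^t_{ij})^2\le4\lambda(\tau-1),\qquad\mathbb E_0\sum_{i,j}(\bar m^t_{ij})^2\le10\lambda T.
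$$

*Proof.* Work under $\mathbb P_0$, conditioned on the past and the current trajectory. By Lemma B.1, $Z$ is symmetric and $\theta^2\mathbb EZ^2\le\lambda$. Only the visited cell changes. Its increment $D=\theta Z(1-m^2)/(1+\theta Z\zeta)$ satisfies $\mathbb ED^2\le4\lambda$. Averaging over $\pm Z$ gives

$$
\mathbb ED=-(1-m^2)\,\zeta\;\mathbb E\frac{\theta^2Z^2}{1-\theta^2Z^2\zeta^2}.
$$

Thus $\zeta\,\mathbb ED\le0$ and $|\mathbb ED|\le3\lambda$. In expectation, $\zeta^2$ grows by at most $4\lambda$ and $m^2$ by at most $10\lambda$. Sum the first bound over the earlier episodes of the current batch, and the second over all earlier batches. $\square$

By (4), the chain rule and the symmetry of $Z$, the laws of the transcript satisfy

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)=-\frac12\sum_t\mathbb E_0\Big[\mathbb I\{i_t=\kappa\}\log\big(1-\theta^2Z_t^2(\zeta^t_{i_tj_t})^2\big)\Big]\le\lambda\sum_t\mathbb E_0\big[\mathbb I\{i_t=\kappa\}(\zeta^t_{i_tj_t})^2\big].
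$$

Here we used $-\frac12\log(1-u)\le u$ for $0\le u\le1/4$. By (C1), each cell has conditional probability at most $1/k$ given the past. Summing over $\kappa$, and using Lemma B.3 and $\tau-1\le T/r$,

$$
\sum_\kappa\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)\le\frac\lambda k\sum_t\mathbb E_0\sum_{i,j}(\zeta_{ij}^t)^2\le\frac{4\lambda^2T^2}{rk}.
$$

Pinsker's and Jensen's inequalities now give

$$
\frac1K\sum_\kappa\mathrm{TV}(\mathbb P_0,\mathbb P_\kappa)\le\lambda T\sqrt{\frac2{rkK}}\le\frac{\sqrt2}{160}.\tag{5}
$$

### B.3 Putting It All Together

**Proof of Proposition 3.2.** Given $\sigma$ and the past, $\gamma_j^t$ has mean $\Delta\theta(\sigma_j-\bar m^t_{\kappa j})$. Also $\mathbb Eb=1/4$. By (1) and Lemma B.2, the learner's value satisfies

$$
\mathbb E_\kappa V^{\pi^t}(\ell^t)-\frac14=\Delta\theta\,\mathbb E_\kappa\sum_j\zeta^t_{\kappa j}\psi^{\pi^t}_{\kappa j}\ge-2\Delta\theta\,\mathbb P_\kappa(i_t=\kappa).
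$$

Lemma B.2, applied at the start of the batch, gives $\mathbb E_\kappa[\sigma_j\bar m^t_{\kappa j}]=\mathbb E_\kappa(\bar m^t_{\kappa j})^2$. So by (C2),

$$
\mathbb E_\kappa V^{\pi^{\kappa,\sigma}}(\ell^t)-\frac14=-\frac{\alpha\Delta\theta}k\,\mathbb E_\kappa\sum_j\big(1-(\bar m^t_{\kappa j})^2\big).
$$

Since $\alpha\ge1/4$, the expected regret given $\kappa$ is at least $\Delta\theta T(\frac14-\mathbb E_\kappa\Gamma_\kappa)$, where

$$
\Gamma_\kappa=\frac1T\sum_t\Big(2\,\mathbb I\{i_t=\kappa\}+\frac1{4k}\sum_j(\bar m^t_{\kappa j})^2\Big)\in\big[0,\tfrac94\big].
$$

This is a function of the transcript. Changing measure to $\mathbb P_0$ and applying Lemma B.3 and (5),

$$
\frac1K\sum_\kappa\mathbb E_\kappa\Gamma_\kappa\le\frac2K+\frac{10\lambda T}{4kK}+\frac94\cdot\frac{\sqrt2}{160}\le\frac18+\frac1{64}+\frac1{32}<\frac3{16}.
$$

The expected regret is therefore at least $\Delta\theta T/16=(\rho kK)^{1/4}\sqrt T/5120$. $\square$

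**Proof of Theorem 3.4.** Apply Proposition 3.2 to the grid. Some value of $\kappa$, $\sigma$ and the adversary's remaining random seed attains at least the average. Fixing it gives a deterministic adversary and a fixed comparator. $\square$

**Proof of Theorem 3.3.** Place $\lfloor H/H_0\rfloor$ copies of the tree in sequence, followed by zero-loss layers with one state each. The last layer of a copy leads to a single next state. This transition has $\mu^\star=\sqrt2e_\bullet$, so Assumption 2.1 still holds. Let $\Phi$ be the product of the classes of the copies. Run an independent Algorithm 1 in each copy, and compare with the concatenation of the policies $\pi^{\kappa,\sigma}$.

The regret is the sum of the regrets in the copies. For any one copy, the learner together with a simulation of the other copies is a learner for that copy alone. Proposition 3.2 therefore bounds each summand, with $K=dA\ge16$, $kK\ge d^2A/2$ and $k^2K\le d^3A$. Sum the bounds and fix the adversary's randomness as before. $\square$

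## C Proof of Theorem 4.2 (Model-Based, Adaptive Adversary)

We first prove Proposition 4.1. The weights $w^t(P^\star,\pi)$ stay positive almost surely, because $q_h^{P^\star}(z_h)>0$ on visited pairs. In particular the algorithm is well defined and $p^t$ has full support.

### C.1 Bounding the Normalizer

Fix $t$, and let $\mathbb E_t$ condition on the past and on $\ell=\ell^t$. Let $L_P$ be the law of the trajectory $o$ under transitions $P$ and a policy drawn from $p^t$. Write $L_\star=L_{P^\star}$ and $q_h=q_h^{P^\star}$. The action probabilities cancel in $L_P(o)/L_\star(o)$, so the update is

$$
w^{t+1}(P,\pi)=\frac{w^t(P,\pi)\,\Lambda_P\,(1-F^t(P,\pi))}{R^t},\qquad\Lambda_P=\sqrt{\frac{L_P(o)}{L_\star(o)}},
$$

where $R^t$ is the normalizer.

**Lemma C.1.** With $\bar V^t=\sum_\pi p^t(\pi)V^\pi(\ell^t)$, we have $\mathbb E_tR^t\le1-\eta\bar V^t/H+200H^2C\eta^2$.

*Proof.* Fix $(P,\pi)$, and abbreviate $F=F^t(P,\pi)$ and $u_h=u_h^{P,\pi}$. Define

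$$
D=\big\|\sqrt{L_P}-\sqrt{L_\star}\big\|_2^2,\qquad S_h=\langle d_h^{P,\pi},u_h\rangle,\qquad\chi_h=\sum_z\frac{d_h^\pi(z)^2}{q_h(z)},\qquad\chi=\sum_h\chi_h.
$$

*Moments under $P$.* We have $\sum_o\sqrt{L_PL_\star}=1-D/2$. By Cauchy–Schwarz,

$$
\sum_o\sqrt{L_PL_\star}\,F\ge\mathbb E_{L_P}F-\sqrt{D\,\mathbb E_{L_P}F^2}\ge\mathbb E_{L_P}F-\mathbb E_{L_P}F^2-\frac D4.
$$

The identity $q_h^Pu_h=\eta d_h^{P,\pi}(1-u_h)$ gives

$$
\langle q_h^P,u_h\ell_h\rangle\ge\eta\langle d_h^{P,\pi},\ell_h\rangle-\eta S_h,\qquad\langle q_h^P,u_h^2\rangle\le\eta S_h.
$$

Since $F^2\le\frac1H\sum_hu_h(z_h)^2$, it follows that

$$
\mathbb E_t[\Lambda_P(1-F)]\le1-\frac D4-\frac\eta H\sum_h\langle d_h^{P,\pi},\ell_h\rangle+\frac{2\eta}H\sum_hS_h.\tag{6}
$$

*Occupancy error.* Let $e=\max_h\mathrm{TV}(d_h^{P,\pi},d_h^\pi)$ and $v_h(z)=\mathrm{TV}(P_h(\cdot\mid z),P_h^\star(\cdot\mid z))$. Write $q_hP_h$ for the joint law $q_h(z)P_h(x'\mid z)$. Total variation is at most the $\ell_2$ distance between square roots, and that distance does not increase under marginalization. Hence

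$$
\langle q_h,v_h^2\rangle^{1/2}\le\Big\|\sqrt{q_hP_h}-\sqrt{q_h^PP_h}\Big\|_2+\Big\|\sqrt{q_h^PP_h}-\sqrt{q_hP_h^\star}\Big\|_2\le2\sqrt D.
$$

Couple the trajectories of $\pi$ under $P$ and $P^\star$ until they first differ. With Cauchy–Schwarz, this gives

$$
e\le\sum_{h<H}\langle d_h^\pi,v_h\rangle\le2\sum_h\sqrt{\chi_hD}\le2\sqrt{H\chi D}.\tag{7}
$$

*Bounding $S_h$.* Since $0\le u_h\le1$, the triangle inequality gives $\langle q_h,u_h^2\rangle^{1/2}\le\sqrt{\eta S_h}+\sqrt D$. Therefore

$$
S_h\le e+\langle d_h^\pi,u_h\rangle\le e+\sqrt{\chi_h}\big(\sqrt{\eta S_h}+\sqrt D\big)\le e+\frac{S_h+\eta\chi_h}2+\sqrt{\chi_hD}.
$$

So $S_h\le2e+\eta\chi_h+2\sqrt{\chi_hD}$. Substitute this and $\langle d_h^{P,\pi},\ell_h\rangle\ge\langle d_h^\pi,\ell_h\rangle-e$ into (6), and apply (7):

$$
\begin{aligned}
\mathbb E_t[\Lambda_P(1-F)]&\le1-\frac\eta HV^\pi(\ell)-\frac D4+14\eta\sqrt{H\chi D}+2\eta^2\chi\\
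&\le1-\frac\eta HV^\pi(\ell)+200H\eta^2\chi.
\end{aligned}
$$

The last expression does not depend on $P$. Average it over $w^t$, using $\sum_\pi p^t(\pi)\chi_h\le\sum_z\max_\pi d_h^\pi(z)\le C$. $\square$

### C.2 Putting It All Together

**Proof of Proposition 4.1.** Fix $\pi\in\Pi$ and let $F^t=F^t(P^\star,\pi)$. For $u\in[0,1)$ and $y\in[0,1]$, we have $(1-uy)^{-1}\le1+yu/(1-u)$. On visited pairs $u_h/(1-u_h)=\eta d_h^\pi/q_h$. Jensen's inequality thus gives

$$
\mathbb E_t(1-F^t)^{-1}\le1+\frac\eta HV^\pi(\ell^t).
$$

For positive adapted variables $X^t$, the product $\prod_tX^te^{1-\mathbb E_tX^t}$ has mean at most one. Apply Markov's inequality to it with $X^t=R^t$, and with $X^t=(1-F^t)^{-1}$ for each $\pi$. With probability at least $1-2\delta/3$, for all $\pi\in\Pi$,

$$
\sum_t\log R^t\le-\frac\eta H\sum_t\bar V^t+200H^2C\eta^2T+\iota,\qquad-\sum_t\log(1-F^t)\le\frac\eta H\sum_tV^\pi(\ell^t)+\iota.
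$$

Since $\Lambda_{P^\star}=1$ and $w^{T+1}(P^\star,\pi)\le1$, we also have $\sum_t\log(1-F^t)\le\sum_t\log R^t+\iota$. Together these give

$$
\sum_t\big(\bar V^t-V^\pi(\ell^t)\big)\le\frac{3H\iota}\eta+200H^3C\eta T=203H^2\sqrt{CT\iota}.
$$

By Azuma–Hoeffding, $\sum_t(V^{\pi^t}(\ell^t)-\bar V^t)\le H\sqrt{T\iota}$ with probability at least $1-\delta/3$. The claim follows because $C\ge1$. $\square$

**Proof of Theorem 4.2.** Let $\mathcal P$ consist of the valid transition models given by pairs in $\Phi\times\Upsilon$. Let $\Pi$ consist of the policies $\pi_h(x)=\arg\min_a\phi_h(x,a)^\top\vartheta_h$, with fixed tie-breaking. Here $\phi\in\Phi$, and each $\vartheta_h$ ranges over a minimal $(1/T)$-net of the ball of radius $2H\sqrt d$. Then

$$
\log|\Pi|\le\log|\Phi|+dH\log(6H\sqrt dT).
$$

By the two assumptions, the optimal $Q$-function of the average loss $\frac1T\sum_t\ell^t$ has the form $\phi_h^{\star\top}\vartheta_h^\star$ with $\|\vartheta_h^\star\|\le1+H\sqrt d$. The greedy policy for the nearest net points loses at most $2/T$ per layer. So the best policy in $\Pi$ has total loss within $2H$ of the best Markov policy.

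It remains to check that $C=dA$ is admissible. The state distributions of the policies in $\Pi$ at layer $h$ span a space of dimension at most $d$. Choose a basis of maximal volume among them. By Cramer's rule, each of these distributions is a combination of the basis with coefficients in $[-1,1]$. It is therefore dominated by the sum of the basis, which has mass at most $d$. Summing over actions gives $dA$, and Proposition 4.1 applies. $\square$

## D Proof of Theorem 4.3 (Grid, $r$-Batch Adversary)

Let $\phi^\star=\phi^\kappa$. The first-layer loss does not depend on the action, so it cancels from the regret.

In a column state, all actions other than $\kappa$ have the same loss. In a state of a row other than $\kappa$, all actions have the same loss. So $\Pi_\kappa$ contains a best policy for any sequence of losses. Moreover $|\Pi_\kappa|=4^nn^2$, and Proposition 4.1 applies with

- $C=2$ for $\Pi_\kappa$,
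- $C=4$ for $\Pi_i\cup\Pi_{i+1}$,
- $C=n$ for $\bigcup_i\Pi_i$.

Take $\delta=1/T$. The first case proves part 2, and the third proves part 1 for $r>n^2$. The second bounds the expected regret of Algorithm 3 after an alarm $i\in\{\kappa-1,\kappa\}$ by $O(\sqrt{(n+\log T)T})$.

From now on $r\le n^2$. For the analysis, let the testing phase continue for all $T$ episodes. This run agrees with the real one up to the first alarm.

### D.1 Concentration and False Alarms

Since $b\pm c_J\in[0,1]$ for all $J$, we have $|\gamma_j^t|\le1$. Let $\mathcal G_B$ be generated by the adversary's randomness and everything before batch $B$. It determines all the losses in $B$ and is independent of the order drawn for $B$. Define

$$
G_{Bj}(t)=\sum_{t'\in B,\;t'\le t}\gamma_j^{t'},\qquad G_{Bj}=G_{Bj}(T).
$$

Given $\mathcal G_B$ and the order, the increments of $S_{il}$ are independent. They lie in $\{0,\pm1\}$ and have second moment $1/(lM)$. Their mean is zero if $i\notin\{\kappa-1,\kappa\}$. For $i=\kappa$ it is $\gamma_j^t/(2lM)$, where $j$ is the column in position $l$.

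Since $\beta\ge\sqrt{2\iota\tau/M}+4\iota/3$, Bernstein's inequality shows that, at any fixed time,

$$
\big|S_{il}-\mathbb E[S_{il}\mid\mathcal G_B,\text{order}]\big|\le\beta\tag{8}
$$

with conditional probability at least $1-2e^{-\iota}$.

Let $u_{Bi}$ be the increment of $U_i$ in batch $B$. It lies in an interval of length $16\beta^2$. By Azuma–Hoeffding, after any fixed number of batches,

$$
\Big|U_i-\sum_B\mathbb E[u_{Bi}\mid\mathcal G_B]\Big|\le12\beta^2\sqrt{r\iota}\tag{9}
$$

with probability at least $1-2e^{-\iota}$.

Let $\mathcal E$ be the event that (8) and (9) hold for all indices and times. A union bound gives $\mathbb P(\mathcal E)\ge1-4/T^2$. For $i\notin\{\kappa-1,\kappa\}$ we have $\mathbb E[u_{Bi}\mid\mathcal G_B]\le0$. So on $\mathcal E$, neither test raises such an alarm $i$.

Let $t_0$ be the number of episodes before the one that raises the first alarm, with $t_0=T$ if there is no alarm. Set $\Theta=5M\beta$. We bound the signal before $t_0$ in two parts, above and below $\Theta$.

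### D.2 Bounding the Large Signals

**Lemma D.1.** On $\mathcal E$, outside an event of probability at most $e^{-\iota}$,

$$
\sum_{B,j}\big\lfloor|G_{Bj}(t_0)|/\Theta\big\rfloor<n\iota.
$$

*Proof.* Let $N_{Bj}(t)=\lfloor\max_{t'\le t}|G_{Bj}(t')|/\Theta\rfloor$. Suppose column $j$ has position $l\le N_{Bj}(t)$ in batch $B$. Then the conditional mean of $S_{\kappa l}$ reaches $2.5\beta$ in absolute value by time $t$. On $\mathcal E$, an alarm is raised by that time.

Let $t^*$ be the first time at which $\sum_{B,j}N_{Bj}(t)\ge n\iota$, or $T$ if there is none. The numbers $N_{Bj}=N_{Bj}(t^*)$ are $\mathcal G_B$-measurable. Call $B$ a *miss* if every column $j$ has position greater than $N_{Bj}$.

Relabel the columns so that $N_{B1}\ge\dots\ge N_{Bn}$, and assign their positions in this order. This gives

$$
\mathbb P(B\text{ is a miss}\mid\mathcal G_B)=\prod_{j=1}^n\Big(1-\frac{N_{Bj}}{n-j+1}\Big)_+\le\exp\Big(-\frac1n\sum_jN_{Bj}\Big).
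$$

Hence $\prod_B\big(\mathbb I\{B\text{ is a miss}\}\exp(\frac1n\sum_jN_{Bj})\big)$ has mean at most one. The probability that all batches are misses and $\sum_{B,j}N_{Bj}\ge n\iota$ is thus at most $e^{-\iota}$. Outside this event and on $\mathcal E$, either the sum never reaches $n\iota$, or $t_0<t^*$. $\square$

### D.3 Bounding the Small Signals

**Lemma D.2.** On $\mathcal E$, the batches completed by time $t_0$ satisfy

$$
\frac1n\sum_{B,j}\min\{|G_{Bj}|,\Theta\}\le5\Theta r^{3/4}\iota^{1/4}.
$$

*Proof.* Condition on $\mathcal G_B$ and on an order that puts column $j$ first. The final value $S$ of $S_{\kappa1}$ has mean $\mu_{Bj}=G_{Bj}/(2M)$, and

$$
\mathbb ES^2\ge\mu_{Bj}^2+\frac{|B|}M-\frac\tau{4M^2}.
$$

If $|\mu_{Bj}|\le3\beta$, then by (8), truncating $S^2$ at $16\beta^2$ lowers its mean by at most $2\tau^2e^{-\iota}$. If $|\mu_{Bj}|>3\beta$, then $|S|\ge2\beta$ with probability at least $1/2$. The truncated mean is then at least $2\beta^2\ge\beta^2+|B|/M$. The first column is uniform, so the two cases give

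$$
\mathbb E[u_{B\kappa}\mid\mathcal G_B]\ge\frac1n\sum_j\min\{\mu_{Bj}^2,\beta^2\}-\frac\tau{4M^2}-2\tau^2e^{-\iota}.
$$

Since $\sqrt r\le n\le M$, the subtracted terms sum over all batches to at most $\sqrt r\,\tau/(4M)+1\le\sqrt r\beta^2$. No alarm has been raised by time $t_0$, so $U_\kappa\le12\beta^2\sqrt{r\iota}$ at that time. With (9), this gives

$$
\frac1n\sum_{B,j}\min\{\mu_{Bj}^2,\beta^2\}\le25\beta^2\sqrt{r\iota}.
$$

Cauchy–Schwarz over at most $rn$ terms yields $\frac1n\sum_{B,j}\min\{|\mu_{Bj}|,\beta\}\le5\beta r^{3/4}\iota^{1/4}$. Finally, $\min\{|G_{Bj}|,\Theta\}\le5M\min\{|\mu_{Bj}|,\beta\}$. $\square$

### D.4 Putting It All Together

The testing policies ignore the sign, so $\psi^{\pi^t}=0$. Every policy has $|\psi^\pi_{\kappa j}|\le1/n$ by (C1). By (1), the regret up to time $t_0$ is at most

$$
\frac1n\sum_j\Big|\sum_{t\le t_0}\gamma_j^t\Big|\le\frac1n\sum_{B,j}|G_{Bj}(t_0)|.
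$$

Apply $|G|\le\min\{|G|,\Theta\}+\Theta\lfloor|G|/\Theta\rfloor$ to each term. At most one batch is incomplete, and it contributes at most $\Theta$ to the first part. By Lemmas D.1 and D.2, with probability at least $1-5/T^2$ this regret is at most

$$
\Theta\big(5r^{3/4}\iota^{1/4}+1+\iota\big)\le7\iota\,r^{3/4}\,\Theta.
$$

We have $n\le\tau\le2T/r$ and $M\le n\iota$, so

$$
\Theta=15\iota\sqrt{M(M+\tau)}\le30\iota^2\sqrt{nT/r}.
$$

The testing phase therefore costs at most $210\,\iota^3r^{1/4}\sqrt{nT}$. The alarm episode costs at most $1$, and the failure events cost $O(1)$ in expectation. The remaining episodes cost $O(\sqrt{(n+\log T)T})$, as shown at the start of this appendix. The standard regret is subadditive over intervals, so adding these bounds proves part 1. $\square$
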